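\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=28mm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\om}{\omega}
\newcommand{\omin}{\omega_{\min}}
\newcommand{\omax}{\omega_{\max}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}

\begin{document}

\begin{center}
{\Large\bf A short proof of the Natarajan--Weiss stability\\[1ex]
theorem for a grid-connected synchronous generator}\\[2ex]
Claude. Autonomous unpublished manuscript
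\end{center}

\begin{quote}\small
\noindent{\bf Abstract.} We consider the fourth order model of a round
rotor synchronous generator (SG), with constant field current and
without damper windings, connected to an infinite bus. Natarajan and
Weiss proved that if a certain scalar function $\N$ of the SG data
satisfies $\N(d)<d$ on a given interval, and an associated upper bound
for the rotor speed is at most twice the corresponding lower bound,
then every state trajectory converges to an equilibrium point. If the
equilibrium points are also hyperbolic, then the model is almost
globally asymptotically stable. We give a short proof of this theorem,
with the hypotheses unchanged. The condition on the speed bounds turns
out to make an energy function decrease along trajectories, so that it
is enough to bound the power angle. This is done with one
trigonometric identity, and the phase plane analysis of the original
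proof is not needed. We also show that hyperbolicity follows from the
other hypotheses, and we give a separate sufficient condition for
almost global asymptotic stability in closed form.

\medskip\noindent{\bf Key words.} synchronous generator, infinite bus,
almost global asymptotic stability, pendulum-like system, invariance
principle.

\medskip\noindent{\bf AMS classification.} 34D23, 93D20, 93D30.
\end{quote}

\section{Introduction}\label{sec1}

A synchronous generator (SG) attached to a strong power grid is
expected to lock onto the grid frequency, and so is an inverter that
has been programmed to imitate an SG. Proving this for arbitrary
initial states is delicate when the dynamics of the stator currents
are retained in the model. Natarajan and Weiss \cite{NW} treated a
fourth order model, in which the field current is constant, there are
no damper windings and the grid is an infinite bus. They associated to
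the SG parameters a number $\Gamma$, speed bounds
$\omin^d<\omax^d$ and a function $\N$. Their main result
\cite[Theorem 6.3]{NW} says that if $\omax^d\le2\omin^d$ and $\N(d)<d$
for all $d\in(0,\Gamma]$, then all the trajectories converge, and that
the model is almost globally asymptotically stable if moreover its
equilibrium points are hyperbolic. This note is about the following
question: {\em how much of the analysis in \cite{NW} is needed to reach
these conclusions from these hypotheses?}

The proof in \cite{NW} views the rotor as a pendulum driven by a
disturbance $\gamma$, and shows that $\gamma\to0$ by a small gain
argument. For this, the eventual amplitude of the pendulum has to be
estimated in terms of the size of $\gamma$. That estimate
\cite[Theorem 5.14]{NW} takes up the longest section of the paper. It
rests on comparison lemmas in the phase plane, a theorem of Hayes
\cite{Hay}, the convergence of a spiral to a closed curve and the
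convexity of the regions bounded by this curve. We know of no other
proof of the stability theorem. The same model has been studied by
Barabanov, Schiffer, Ortega and Efimov \cite{BSOE}, who obtained
sufficient conditions of their own. They use a Lyapunov-like function
to show that bounded trajectories converge, and the cell structures of
Leonov and Noldus to prove boundedness. Separating the problem into
these two parts is classical for pendulum-like systems, see
\cite{LPS}.

In this note we show that the theorem of \cite{NW} can itself be
proved in two such parts, and that no amplitude estimate is needed.
The main observation is that the inequality
$\omax^\Gamma\le2\omin^\Gamma$, which in \cite{NW} is a technical
requirement for estimating an oscillatory integral, already supplies
enough damping for an energy argument. In Section \ref{sec2} we write
the model as a pendulum coupled to a complex first order filter. In
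Section \ref{sec3} we give the energy argument, and in Section
\ref{sec4} we show that the angle of a pendulum stays bounded if the
torque is eventually below the threshold of Hayes. The condition
$\N(d)<d$ is needed only to bring the torque below this threshold.
This is done in Section \ref{sec5}, where the theorem is stated in full
and proved (Theorem \ref{main}). The remaining results are by-products:
the hyperbolicity assumption is redundant (Proposition \ref{hyp}), and
the single explicit inequality \eqref{explicit} in Section \ref{sec6}
is also sufficient for almost global asymptotic stability.

Several ingredients have earlier sources. The equations \eqref{sys}
are a differential form of the exact swing equation of \cite{NW}.
Lemma \ref{energy} is in the spirit of the Lyapunov-like function of
\cite{BSOE}, with a weight chosen to fit the hypotheses of \cite{NW}.
The threshold in Lemma \ref{pend} is due, for constant torque, to
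Hayes \cite{Hay}, and comparison curves are a traditional tool for
that equation. Lemma \ref{filter} is a version of
\cite[Lemma 6.2]{NW}, from which we take the idea of cutting the time
axis at full turns of the rotor. All three lemmas are proved here. We
use without proof only textbook facts about differential equations,
chiefly the basic properties of limit sets and the local stable
manifold theorem \cite[Ch.~6 and 9]{Tes}.

\section{The SG model as a pendulum coupled to a filter}\label{sec2}

The model, derived in \cite[Section 2]{NW}, is
\begin{equation}\label{SG}
\begin{aligned}
 L_s\dot i_d&=-R_si_d+\om L_si_q+V\sin\delta, &\qquad
 J\dot\om&=mi_fi_q-D_p\om+T_m,\\
 L_s\dot i_q&=-\om L_si_d-R_si_q-mi_f\om+V\cos\delta, &
 \dot\delta&=\om-\om_g .
\end{aligned}
\end{equation}
The state $(i_d,i_q,\om,\delta)\in\R^4$ consists of the stator
currents, the rotor speed and the power angle. The stator inductance
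$L_s$ and resistance $R_s$, the inertia $J$, the damping $D_p$, the
torque constant $T_m$, the field flux $mi_f$ and the grid voltage $V$
and frequency $\om_g$ are positive constants.

\begin{definition}
An equilibrium point is {\em hyperbolic} if its linearization has no
eigenvalue on the imaginary axis. It is {\em stable} if its
linearization is exponentially stable, and {\em unstable} otherwise.
The model \eqref{SG} is {\em almost globally asymptotically stable}
(aGAS) if every trajectory converges to an equilibrium point, and the
initial states for which this point is unstable form a set of Lebesgue
measure zero.
\end{definition}

We use the following constants from \cite{NW}:
\begin{gather*}
 p=\frac{R_s}{L_s},\qquad i_v=\frac{V}{L_s\sqrt{p^2+\om_g^2}},\qquad
 V_r=\frac{mi_f}{L_si_v},\qquad \rho=\sqrt{\frac{J}{mi_fi_v}},\qquad
 P_\infty=\frac{p\,\om_g}{p^2+\om_g^2},\\
 \alpha=\frac{D_p}{\sqrt{mi_fi_vJ}},\qquad
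 \beta=\frac{T_m-D_p\om_g}{mi_fi_v}-V_rP_\infty,\qquad
 \Gamma=(1+P_\infty)V_r .
\end{gather*}
In addition, we put $a=p\rho$, $b=\rho\om_g$ and $r=\sqrt{a^2+b^2}$.
Let $j=\sqrt{-1}$ and $\phi=\arg(p+j\om_g)\in(0,\pi/2)$. The formulas
\[
 \psi=\delta+\phi+\frac{3\pi}{2},\qquad y=\rho(\om-\om_g),\qquad
 i_d-ji_q=i_v\big(e^{j\psi}+V_r(z-1)\big)
\]
define a smooth global change of coordinates, with new state
$(\psi,y,z)\in\R^2\times\C$. Writing
$\mathcal L=\mathrm{d}/\mathrm{d}t+p-j\om$, the current equations in
\eqref{SG} read
\[
 \mathcal L(i_d-ji_q)=ji_vV_r\,\om-j(V/L_s)e^{j\delta}.
\]
Since $\mathcal L(i_ve^{j\psi})=i_v(p-j\om_g)e^{j\psi}
=-j(V/L_s)e^{j\delta}$, they reduce to $\mathcal L(z-1)=j\om$, that
is, $\mathcal Lz=p$. We substitute $i_q=-i_v(\sin\psi+V_r\Im z)$ in
the equation for $\om$ and denote by a prime the derivative with
respect to $s=t/\rho$. Then \eqref{SG} becomes
\begin{equation}\label{sys}
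\begin{aligned}
 \psi'&=y,\\
 y'&=-\alpha y-\sin\psi+\beta+\gamma,\qquad
 \text{where }\ \gamma=V_r(P_\infty-\Im z),\\
 z'&=\big(j(b+y)-a\big)z+a .
\end{aligned}
\end{equation}

The last equation gives $(|z|^2)'=2a(\Re z-|z|^2)\le a(1-|z|^2)$.
Hence $z$ is bounded in forward time, and by the second equation so is
$y$. Thus every solution exists for all $s\ge0$. Moreover
$\limsup_{s\to\infty}|z(s)|\le1$, so that
\begin{equation}\label{Gam}
 \limsup_{s\to\infty}|\gamma(s)|\le\Gamma .
\end{equation}

\section{Equilibrium points and bounded trajectories}\label{sec3}

Let $z_*=a/(a-jb)$, so that $|z_*|=a/r$ and $\Im z_*=P_\infty$. The
equilibrium points of \eqref{sys} are the points $(\psi^e,0,z_*)$ with
$\sin\psi^e=\beta$. In particular, they are isolated. The deviation
$w=z-z_*$ satisfies $\gamma=-V_r\Im w$ and
$w'=(j(b+y)-a)w+jz_*y$, whence
\begin{equation}\label{w}
 \tfrac12\big(|w|^2\big)'\le-a|w|^2+\frac ar\,|y||w| .
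\end{equation}
We measure the coupling between the filter and the pendulum by
\[
 k=\frac{V_r}{\alpha r}
  =\frac{(mi_f)^2}{D_p\sqrt{R_s^2+\om_g^2L_s^2}}\,.
\]

\begin{lemma}\label{energy}
If $k<1$, then every trajectory of \eqref{sys} along which $\psi$ is
bounded converges to an equilibrium point.
\end{lemma}

\begin{proof}
Define $E=\frac12y^2-\cos\psi-\beta\psi+\frac{V_rr}{2a}|w|^2$. From
\eqref{sys} and \eqref{w},
\begin{equation}\label{Edot}
 E'\le-\alpha y^2+2V_r|y||w|-V_rr|w|^2 .
\end{equation}
Since $V_r<\alpha r$, the right side is negative unless $y=0$ and
$w=0$. The trajectory is bounded, so its limit set is nonempty,
connected and invariant, and $E$ is constant on it. On this set we
therefore have $y=0$ and $w=0$, and then $y'=0$ gives $\sin\psi=\beta$.
A connected set of isolated equilibrium points is a single point.
\end{proof}

\section{Boundedness of the angle of a forced pendulum}\label{sec4}

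Define
\[
 \sigma=\alpha\sqrt{1-\alpha^2/4}\quad\text{if }\alpha<\sqrt2,\qquad
 \sigma=1\quad\text{if }\alpha\ge\sqrt2 .
\]
By the double angle formula, for $\lambda\in[0,\pi/2)$ we have
\begin{equation}\label{sigma}
 \sin\lambda<\sigma\iff 2\sin(\lambda/2)<\alpha .
\end{equation}

\begin{lemma}\label{pend}
If $\psi\in C^2([0,\infty);\R)$ satisfies
$\limsup_{s\to\infty}|\psi''+\alpha\psi'+\sin\psi|<\sigma$, then
$\psi$ is bounded.
\end{lemma}

\begin{proof}
The hypothesis holds also for $-\psi$, so it is enough to bound $\psi$
from above. By \eqref{sigma} we can choose $\lambda\in(0,\pi/2)$ and
$s_0\ge0$ such that $c=2\sin(\lambda/2)<\alpha$ and
$\psi''+\alpha\psi'+\sin\psi\le\sin\lambda$ for $s\ge s_0$. Put
\[
 x=\psi+\lambda,\qquad y=\psi',\qquad q(x)=2|\cos(x/2)|,\qquad
 H=\tfrac12\big(y^2-q(x)^2\big)=\tfrac12y^2-1-\cos x .
\]
We have the identity
\[
 \sin\lambda-\sin\psi+\sin x
 =4\sin\frac\lambda2\,\cos\frac x2\,\cos\frac\psi2 ,
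\]
whose right side is at most $c\,q(x)$. Hence, for $s\ge s_0$,
\begin{equation}\label{H}
 y\ge q(x)\quad\Longrightarrow\quad
 H'=y(y'+\sin x)\le y\big(c\,q(x)-\alpha y\big)\le-(\alpha-c)y^2 .
\end{equation}

Suppose first that $y>q(x)$ for all $s\ge s_0$. Then $H$ stays
positive, and \eqref{H} gives
\[
 \int_{x(s_0)}^{x(s)}q(u)\dd u=\int_{s_0}^sq(x)\,y\dd\tau
 \le\int_{s_0}^sy^2\dd\tau\le\frac{H(s_0)}{\alpha-c}\,.
\]
As $\int_0^\infty q(u)\dd u=\infty$, this bounds $x$ from above.

Otherwise $y\le q(x)$ at some time $s_1\ge s_0$. This inequality then
persists, because on an interval that begins with $y=q(x)$ and
continues with $y>q(x)$ the function $H$ would pass from zero to
positive values, contrary to \eqref{H}. Let $x_1>x(s_1)$ be an odd
multiple of $\pi$. For $s\ge s_1$ we have $x'\le q(x)\le|x_1-x|$. Thus
$e^s(x_1-x(s))$ is nondecreasing as long as it is positive, and $x$
never reaches $x_1$.
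\end{proof}

\section{Almost global stability of the SG model}\label{sec5}

We now recall from \cite[Section 6]{NW} the quantities in the
stability conditions. Let $d\in(0,\Gamma]$. If $|\beta|+d<1$ and the
angles $\psi_1=\arcsin(\beta+d)$, $\psi_2=\arcsin(\beta-d)$ satisfy
$\alpha>2\sin(|\psi_i|/2)$ for $i=1,2$, then set
\[
 S_n=-\sin\min\Big\{\frac\pi2,\ \psi_1+\frac{4d}{\alpha^2}\Big\},\qquad
 S_p=-\sin\max\Big\{-\frac\pi2,\ \psi_2-\frac{4d}{\alpha^2}\Big\}.
\]
Otherwise set $S_n=-1$ and $S_p=1$. Since
$\max_i|\psi_i|=\arcsin(|\beta|+d)$, we see from \eqref{sigma} that
the first case occurs exactly when $d<d_*$, where
\[
 d_*=\sigma-|\beta| .
\]
All that we need to know about the first case is that there
$S_n\le-\beta\le S_p$. The speed bounds are
\begin{equation}\label{speeds}
 \omin^d=b+\frac{S_n+\beta-d}{\alpha},\qquad
 \omax^d=b+\frac{S_p+\beta+d}{\alpha}.
\end{equation}
In both cases $S_n\le S_p$, so that $\omax^d-\omin^d\ge2d/\alpha>0$.

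Assume that $\omax^d\le2\omin^d$, which forces $\omin^d>0$. (The values
given to $\N(d)$ in \cite{NW} when this fails play no role in the
theorem.) Dropping the superscript $d$, put $T_{\max}=2\pi/\omax$ and
$T_{\min}=2\pi/\omin$, and note that $T_{\max}<T_{\min}$. Define
\begin{align*}
 g(\tau)&=\begin{cases}
  \sin(\omax\tau), & 0\le\tau<\frac{\pi}{2\omax},\\
  1, & \frac{\pi}{2\omax}\le\tau<\frac{\pi}{2\omin},\\
  \sin(\omin\tau), & \frac{\pi}{2\omin}\le\tau<\frac{3\pi}{\omin+\omax},\\
  \sin(\omax\tau), & \frac{3\pi}{\omin+\omax}\le\tau\le T_{\max},
 \end{cases}\\[1ex]
 h(\tau)&=\begin{cases}
  \sin(\omin\tau), & 0\le\tau<\frac{\pi}{\omin+\omax},\\
  \sin(\omax\tau), & \frac{\pi}{\omin+\omax}\le\tau<\frac{3\pi}{2\omax},\\
  -1, & \frac{3\pi}{2\omax}\le\tau<\frac{3\pi}{2\omin},\\
  \sin(\omin\tau), & \frac{3\pi}{2\omin}\le\tau\le T_{\min},
 \end{cases}
\end{align*}
and let
\[
 I_g=a\int_0^{T_{\max}}e^{-a\tau}g(\tau)\dd\tau,\qquad
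 I_h=a\int_0^{T_{\min}}e^{-a\tau}h(\tau)\dd\tau .
\]
With $T=T_{\max}$ if $I_h<0$ and $T=T_{\min}$ otherwise, define
\[
 P_u^d=\frac{I_g}{1-e^{-aT_{\max}}},\qquad
 P_l^d=\frac{I_h}{1-e^{-aT}},\qquad
 \N(d)=V_r\max\{P_u^d-P_\infty,\ P_\infty-P_l^d\}.
\]

The next lemma contains all the information about $\N$ that we use.

\begin{lemma}\label{filter}
Let $d\in(0,\Gamma]$ be such that $\omax^d\le2\omin^d$, and let
$\nu:\R\to[\omin^d,\omax^d]$ be continuous. If $z$ is a bounded
solution of $z'=(j\nu-a)z+a$ on the whole real line, then
$V_r|P_\infty-\Im z(s)|\le\N(d)$ for all $s\in\R$.
\end{lemma}

\begin{proof}
On their respective domains, $g(\tau)$ and $h(\tau)$ are the maximum
and the minimum of the sine function over the interval
\[
 A_\tau=[\omin\tau,\omax\tau]\cap[0,2\pi].
\]
Indeed, the maximum is $1$ if $\pi/2\in A_\tau$, the minimum is $-1$
if $3\pi/2\in A_\tau$, and otherwise they are attained at an endpoint.
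For $0<\tau\le T_{\max}$ the endpoint is decided by the sign of
$\sin(\omax\tau)-\sin(\omin\tau)$, which is that of
$\cos\big((\omin+\omax)\tau/2\big)$. For
$T_{\max}\le\tau\le T_{\min}$ we have
$A_\tau=[\omin\tau,2\pi]\subset[\pi,2\pi]$, because $\omax\le2\omin$.
Thus for these $\tau$ the sine is nonpositive on $A_\tau$, and
$h(\tau)\le0$. Note also that $I_g>0$, since
$g(\tau)\ge\sin(\omax\tau)$ and the weight $e^{-a\tau}$ is decreasing.

Write $P=\Im z$ and fix $s\in\R$. Let
$\theta(\tau)=\int_{s-\tau}^s\nu(u)\dd u$ and let
$\ell\in[T_{\max},T_{\min}]$ be such that $\theta(\ell)=2\pi$. The
variation of constants formula on $[s-\ell,s]$ gives
\[
 P(s)-e^{-a\ell}P(s-\ell)=a\int_0^\ell e^{-a\tau}\sin\theta(\tau)\dd\tau .
\]
As $\theta(\tau)\in A_\tau$ for $0\le\tau\le\ell$, the previous
paragraph shows that the right side lies in $[I_h,I_g]$. Let
$M=\sup P$ and $\mu=\inf P$. Since $s$ is arbitrary, there are
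$T_1,T_2\in\{T_{\max},T_{\min}\}$, determined by the signs of $M$ and
$\mu$, such that
\[
 M\le e^{-aT_1}M+I_g,\qquad \mu\ge e^{-aT_2}\mu+I_h .
\]
Hence $M\le I_g/(1-e^{-aT_1})\le P_u^d$ and
$\mu\ge I_h/(1-e^{-aT_2})\ge P_l^d$, where we have used $I_g>0$ and
the choice of $T$. The lemma follows.
\end{proof}

We can now prove the theorem of Natarajan and Weiss
\cite[Theorem 6.3]{NW}. Its auxiliary assertion $\omin^d<\omax^d$ was
verified after \eqref{speeds}.

\begin{theorem}\label{main}
Suppose that $\omax^d\le2\omin^d$ and $\N(d)<d$ for all
$d\in(0,\Gamma]$. Then every trajectory of \eqref{SG} converges to an
equilibrium point. If moreover all the equilibrium points are
hyperbolic, then \eqref{SG} is aGAS.
\end{theorem}

\begin{proof}
{\bf Step 1: $d_*>0$.} If not, then $S_n=-1$ and $S_p=1$ for all $d$,
so that every constant $\nu$ with $|\alpha(\nu-b)-\beta|\le1$ belongs
to every interval $[\omin^d,\omax^d]$. Lemma \ref{filter}, applied to
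the constant solution $z=a/(a-j\nu)$, gives
\[
 V_r\Big|P_\infty-\frac{a\nu}{a^2+\nu^2}\Big|\le\N(d)<d
 \qquad\forall\,d\in(0,\Gamma].
\]
Thus $a\nu/(a^2+\nu^2)=P_\infty$ for a whole interval of values $\nu$,
which is impossible.

{\bf Step 2: $k<1$.} By Step 1 we have $|\beta|<1$, so that
$S_n\le-\beta$ in both cases of the definition of $S_n$. Hence
$\omin^\Gamma<b$, and
\[
 r>b>\omin^\Gamma\ge\omax^\Gamma-\omin^\Gamma
 \ge\frac{2\Gamma}{\alpha}>\frac{V_r}{\alpha}\,.
\]

{\bf Step 3: $\limsup_{s\to\infty}|\gamma(s)|<d_*$ along every
trajectory of \eqref{sys}.} With $\psi$ taken modulo $2\pi$, the
trajectory stays in a compact subset of $(\R/2\pi\Z)\times\R\times\C$.
Its limit set $\Omega$ in this space is nonempty and compact, and it is
a union of trajectories defined for all $s\in\R$. By \eqref{Gam},
\[
 d:=\limsup_{s\to\infty}|\gamma(s)|=\max_\Omega|\gamma|\le\Gamma .
\]
At the points of $\Omega$ where $y$ is largest or smallest we have
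$y'=0$, by invariance, and so $\alpha y-\beta=\gamma-\sin\psi$ there.
Consequently
\begin{equation}\label{ybound}
 |\alpha y-\beta|\le1+d\qquad\text{on }\Omega .
\end{equation}
Suppose that $d\ge d_*$. Then $d\in(0,\Gamma]$, $S_n=-1$ and $S_p=1$,
so that \eqref{ybound} says precisely that $b+y\in[\omin^d,\omax^d]$
on $\Omega$. Applying Lemma \ref{filter} with $\nu=b+y$ to each
trajectory in $\Omega$, we get
$d=\max_\Omega|\gamma|\le\N(d)<d$, a contradiction.

{\bf Step 4: conclusion.} By Step 3,
$\limsup|\beta+\gamma|<|\beta|+d_*=\sigma$. Hence $\psi$ is bounded by
Lemma \ref{pend}, and the trajectory converges to an equilibrium point
by Step 2 and Lemma \ref{energy}.

Finally, consider an unstable hyperbolic equilibrium point. By the
local stable manifold theorem, it has a neighborhood such that all the
forward trajectories contained in this neighborhood lie on a $C^1$
submanifold $W$ of dimension at most three. Every initial state
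attracted to the point therefore belongs to
$\bigcup_{n\ge1}\Phi_n^{-1}(W)$, where $\Phi_n$ is the time $n$ map of
the flow. Each $\Phi_n$ is a diffeomorphism onto an open set, so this
union has measure zero. As there are only countably many equilibrium
points, \eqref{SG} is aGAS if they are all hyperbolic.
\end{proof}

\begin{remark}
Steps 3 and 4 use only that $d_*>0$, that $k<1$ and that the two
inequalities of the theorem hold for $d_*\le d\le\Gamma$. So these
weaker assumptions are enough. They do not involve the terms
$4d/\alpha^2$ in $S_n$ and $S_p$, which come from the amplitude
estimate in \cite{NW}.
\end{remark}

The energy function also settles the question of hyperbolicity.

\begin{proposition}\label{hyp}
If $k<1$ and $|\beta|<1$, then every equilibrium point
$(\psi^e,0,z_*)$ is hyperbolic, and it is stable if and only if
$\cos\psi^e>0$. In particular, the hyperbolicity assumption in
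Theorem \ref{main} follows from its other assumptions.
\end{proposition}

\begin{proof}
We have $\cos\psi^e\ne0$, and the linearization of \eqref{sys} is
\[
 \xi'=y,\qquad y'=-\alpha y-\xi\cos\psi^e-V_r\Im w,\qquad
 w'=(jb-a)w+jz_*y .
\]
Along its solutions,
$E_2=\frac12y^2+\frac12\xi^2\cos\psi^e+\frac{V_rr}{2a}|w|^2$ satisfies
\eqref{Edot} in place of $E$. An eigenvalue on the imaginary axis
would give a nonzero periodic (possibly constant) solution. Along it
$E_2$ would be constant, forcing $y=0$, $w=0$ and then $\xi=0$, a
contradiction. If $\cos\psi^e>0$, then $E_2$ is positive definite, so
that all the solutions are bounded and the hyperbolic point is stable.
If $\cos\psi^e<0$, then a solution starting with $E_2<0$ cannot tend to
zero. The last assertion follows from Steps 1 and 2 above.
\end{proof}

\section{An explicit condition and an example}\label{sec6}

If Lemma \ref{filter} is replaced with the estimate \eqref{w}, then the
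same argument yields a test that does not involve $\N$. We do not claim
that this test contains Theorem \ref{main}.

\begin{proposition}\label{closed}
The model \eqref{SG} is aGAS if
\begin{equation}\label{explicit}
 k\,(1+\sigma)<\sigma-|\beta| .
\end{equation}
\end{proposition}

\begin{proof}
Clearly \eqref{explicit} implies that $k<1$ and $|\beta|<1$. Take any
trajectory and let $\Omega$ and $d$ be as in Step 3, so that
\eqref{ybound} holds. At a point of $\Omega$ where $|w|$ is largest we
have $(|w|^2)'=0$, hence $|w|\le|y|/r$ by \eqref{w}. Therefore
\[
 d\le V_r\max_\Omega|w|\le k(1+|\beta|+d).
\]
On the other hand, \eqref{explicit} says that $d_*>k(1+|\beta|+d_*)$.
Since $k<1$, it follows that $d<d_*$. Now Step 4 and Proposition
\ref{hyp} apply.
\end{proof}

\begin{example}
The 500\,kW synchronverter with virtual inductors in
\cite[Example 7.1]{NW} has, in SI units, $\om_g=100\pi$,
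$V=6000\sqrt3$, $D_p=168.87$, $T_m=54640$, $J=20.26$, $L_s=0.82506$,
$R_s=32.4$ and $mi_f=51.67$. These values give $0.82<\alpha<0.84$,
$0.57<\beta<0.59$ and $k<0.061$, so that $0.74<\sigma<0.77$. Hence
\[
 k(1+\sigma)<0.11<0.15<\sigma-|\beta| ,
\]
and this model is aGAS by Proposition \ref{closed}. In \cite{NW} the
same conclusion is reached by plotting $\N$ and the speed bounds.
\hfill$\square$
\end{example}

\end{document}
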